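# The Ordering Bound and the Cost of One-Shot Delivery in Coded Caching with Fixed Subpacketization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching splits each file into $F$ packets, and the achievable load depends on $F$. Cheng, Huang, Wu and Wang recently bounded the load of one-shot schemes from below by a min–max expression over placements and user orderings. In this paper, we evaluate that bound asymptotically and show that, for small caches, both the bound and one-shot delivery can be improved by polynomial factors. All results concern identically uncoded placement with $K$ users, $N\ge K$ files and caches of $M$ files.

If $M/N$ is bounded away from $1$ and $\min\{K,F\}M/N\to\infty$, the bound equals $(1+o(1))(1+K/F)(N/M-1)$. For $F=K$ and $M/N=\lfloor K^{\alpha}\rfloor/K$ with fixed $0<\alpha<1/3$, this is $(2+o(1))K^{1-\alpha}$, whereas the optimal one-shot load is $(1/2+o(1))K$. For the same parameters and large $K$, we construct a scheme that sends only XORs of packets and has load at most $K^{1-c}$, where $c=c(\alpha)>0$ is small. If $\alpha<1/(2C+1)$ for a positive integer $C$, this scheme beats by a polynomial factor every one-shot scheme with the same memory and up to $K^{C}$ packets. It is built from a Hamming-ball placement, for which our delivery is within a factor of $2$ of the best possible.

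## I. Introduction

In a cache-aided network, users store parts of a library before their requests are known. Maddah-Ali and Niesen (MN) [1] showed that the server can then serve many users with each coded transmission. Their scheme cuts every file into a very large number of packets, so it is natural to ask for the smallest load when this number is prescribed.

### A. Centralized coded caching system

A server holds $N$ independent files of equal size and reaches $K\le N$ users over an error-free shared link. Each user can store $M$ files. A scheme with subpacketization $F$ has two phases.

- **Placement phase.** Each file is cut into $F$ equal packets. Each user is assigned $Z=FM/N$ packet indices, where $0<Z<F$, and stores the packets with these indices from every file. This is called *identically uncoded* placement, and we assume it throughout.
- **Delivery phase.** Each user requests one file. The server broadcasts a message from which every user recovers its file with the help of its cache. The *load* is the worst-case length of this message, measured in files.

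A delivery is *one-shot* if it consists of linear combinations of requested packets and every missing packet is decoded from a single combination. For given $K$ and $Z$, let $R^*(F)$ be the optimal load under one-shot delivery, and let $R_{\rm any}(F)$ be the optimal load under arbitrary delivery. The placement is optimized in both cases. We write
$$\mu=\frac MN=\frac ZF,\qquad t=K\mu,\qquad w=\min\{Z,t\}=\mu\min\{K,F\}.$$

### B. Prior Work

For integer $t$, the MN scheme has load $(K-t)/(t+1)$, which is optimal under uncoded placement [2], [3]. One-shot schemes are described by the placement delivery arrays (PDAs) of [4].

Cheng, Huang, Wu and Wang [5, Thm. 1] gave a lower bound for each placement by ordering the users and intersecting their sets of missing packets. We call it the *ordering bound*. They showed that it is exactly or asymptotically tight for several known placements. Minimizing over placements gives their general bound on $R^*(F)$ [5, Thm. 3], which they evaluated in small cases by exhaustive search. They left open how to improve it and what happens under multi-shot delivery. Related converse bounds appear in [6] and [7].

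Alon, Moitra and Sudakov [8] constructed dense graphs that decompose into large induced matchings, and these give PDAs with $F=K$ [9]. They also proved that a bipartite graph decomposable into induced matchings of a common size at least three must miss many edges [8, Thm. 3.9]. The case $g=2$ of our one-shot converse is essentially that result.

Our scheme uses the Hamming-distance placement and the coordinate-swapping classes of [8, Sec. 2.2] and [10, Construction 3]. Those works serve each class by one-shot transmissions indexed by the cosets of a code. We serve it by a low-rank matrix, as in linear index coding [11]. Haviv [12] and Golovnev and Haviv [13] used low-degree polynomials to find such matrices for generalized Kneser graphs without short odd cycles. Our matrix is a hypercube version of theirs, and we bound its rank by the degree-splitting argument of Croot, Lev and Pach [14].

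Gaps between clique covers and linear codes are well known for individual index coding instances. The gap proved here persists when the one-shot scheme may choose any placement and use polynomially more packets.

### C. Contribution and Organization

We obtain three results.

- We find the asymptotic value of the min–max bound of [5] when $w\to\infty$ and $\mu$ is bounded away from $1$ (Theorem 1).
- We prove a one-shot converse that determines $R^*(F)$ asymptotically on explicit ranges of $F$ when caches are small (Theorem 2). It can exceed the min–max bound by a polynomial factor.
- We give an XOR delivery for the Hamming-ball placement that is within a factor of $2$ of its ordering bound (Theorem 3). For suitable polynomially small memory ratios, it follows that one-shot delivery is polynomially suboptimal (Corollary 1).

Section II recalls PDAs and the ordering bound. Section III states the results, and Sections IV–VI prove the three theorems. Section VII concludes the paper.

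*Notations:* We write $[n]=\{1,\dots,n\}$ and $\binom{n}{\le r}=\sum_{i=0}^r\binom ni$. The Hamming weight of a binary vector is $\mathrm{wt}(\cdot)$. Entropy $H$ and mutual information $I$ are in nats, and $h_2$ is the binary entropy function in bits.

## II. Preliminaries

A placement is recorded by an $F\times K$ *placement array* $\mathbf A$. Cell $(x,k)$ holds a star if user $k$ caches packet $x$, so each column has $Z$ stars. Let $\mathcal A_k$ be the set of rows with no star in column $k$.

### A. Placement Delivery Array

**Definition 1** ([4]). A $(K,F,Z,S)$ PDA is a placement array whose other cells are filled with integers from $[S]$, each used at least once, subject to the following rule. If distinct cells $(x,k)$ and $(x',k')$ hold the same integer, then $x\ne x'$, $k\ne k'$, and both $(x,k')$ and $(x',k)$ hold stars.

**Lemma 1** ([4], [5, Lemma 2]). A one-shot scheme with $S$ transmissions exists if and only if a $(K,F,Z,S)$ PDA exists. Thus $R^*(F)$ is the minimum of $S/F$ over all $(K,F,Z,S)$ PDAs.

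### B. The Ordering Bound and Staircases

The bounds of [5, Thms. 1 and 3] are $L(\mathbf A)/F$ and $R_{\rm ord}(F)$, where
$$L(\mathbf A)=\max_{(i_1,\dots,i_K)}\ \sum_{h=1}^K\Big|\bigcap_{j=1}^h\mathcal A_{i_j}\Big|,\qquad R_{\rm ord}(F)=\min_{\mathbf A}\frac{L(\mathbf A)}F .$$
The maximum is over all orderings of the users. The standard acyclic-set argument [2], [7], [11] shows that these bounds do not need the one-shot assumption.

**Lemma 2.** Every delivery for the placement $\mathbf A$ has load at least $L(\mathbf A)/F$. Hence $R_{\rm ord}(F)\le R_{\rm any}(F)\le R^*(F)$.

*Proof.* Let the requests be distinct and take an optimal ordering. For each $h$, call the packets with indices in $\bigcap_{j\le h}\mathcal A_{i_j}$ of the file requested by $i_h$ *free*. Set all other packets to zero. User $i_h$ caches no free packet of the files requested by $i_h,\dots,i_K$. We can therefore run the decoders of $i_1,i_2,\dots$ in turn, knowing only the broadcast. So the broadcast determines all $L(\mathbf A)$ free packets. ∎

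A *staircase* is a set of non-star cells whose column sections are totally ordered by inclusion. Equivalently, it becomes a Ferrers diagram after permuting the rows and columns. Every ordering defines a staircase. Conversely, listing the columns of a staircase by decreasing size gives an ordering whose staircase contains it. Hence $L(\mathbf A)$ is the size of a largest staircase, and it is unchanged by transposition.

## III. Bounds on $R_{\rm ord}(F)$, $R^*(F)$ and $R_{\rm any}(F)$

We first evaluate the min–max bound.

**Theorem 1.** Fix $\mu_0<1$. As $w\to\infty$, uniformly over all $(K,F,Z)$ with $\mu\le\mu_0$,
$$R_{\rm ord}(F)=(1+o(1))\Big(1+\frac KF\Big)\Big(\frac NM-1\Big).$$

**Remark 1.** In this regime the MN load is $(1+o(1))(N/M-1)$. By Lemma 2, every scheme with $F=K$ has asymptotically at least twice this load, whatever its delivery. Once $F/K\to\infty$, however, the min–max bound is asymptotically the MN load and no longer depends on $F$.

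For comparison, [6, Thm. 5] gives $S\ge n_1+\dots+n_{F-Z}$, where $n_0=K$ and $n_{i+1}=\lceil n_i(F-Z-i)/(F-i)\rceil$. Take $\mu=1/q$ for a fixed integer $q$, and let $F=K\to\infty$. To first order, the geometrically decreasing terms sum to $(q-1)K$ and the remaining terms sum to $(q-1)F/2$. That bound thus gives the factor $3/2$ where Theorem 1 gives $2$.

The next converse intersects the sets of cached packets instead of the sets of missing packets.

**Theorem 2.** For every integer $g\ge2$ and every real $D>0$,
$$R^*(F)\ge\frac1g\Big[K\Big(1-\mu-\frac tD\Big)-F^{1/g}D^{(g+1)/2}\Big].\tag{1}$$
If $g$ is fixed, $t\to\infty$, $(K/t)^{g-1}=o(F)$ and $F=o\big(K^g/t^{g(g+1)/2}\big)$, then
$$R^*(F)=(1+o(1))\frac Kg .\tag{2}$$

**Remark 2.** Suppose that $t\to\infty$, $t=K^{o(1)}$ and $F=K^{\varphi+o(1)}$ for a fixed non-integer $\varphi>1$. Then $R^*(F)=(1+o(1))K/\lceil\varphi\rceil$, while $R_{\rm ord}(F)=(1+o(1))K/t$.

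Unlike the ordering bound, (1) fails for general delivery. To show this, let $0\le r<m$ be integers and index both the users and the packets by $\mathbb F_2^m$. In the *Hamming-ball placement* $\mathbf A_{m,r}$, user $\mathbf k$ caches packet $\mathbf x$ if and only if $\mathrm{wt}(\mathbf k+\mathbf x)\le r$. Thus $K=F=2^m$ and $Z=\binom m{\le r}$.

**Theorem 3.**

(a) Let $\Lambda=\binom{2m}{\le m-r-1}$. Then $L(\mathbf A_{m,r})\ge\Lambda$, and $\mathbf A_{m,r}$ has a delivery consisting of at most $2\Lambda$ XORs of packets. Its load is therefore within a factor of $2$ of the optimum over all deliveries for this placement.

(b) For arbitrary $(K,F,Z)$, put $m=\lfloor\log_2\min\{K,F\}\rfloor$. If an integer $r\ge0$ satisfies $\binom m{\le r}\le w/4$, then there is a scheme that sends only XORs of packets and has load at most $8K e^{-(r+1)^2/m}$.

No packet is subdivided during delivery, so the subpacketization of these schemes is exactly $F$. Together the three theorems give the following separations.

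**Corollary 1.** Fix $0<\alpha<1/3$, and define $\rho\in(0,1/2)$ by $h_2(\rho)=\alpha$.

(a) For $F=K$, $Z=\lfloor K^\alpha\rfloor$ and $K\to\infty$,
$$R_{\rm ord}(F)=(2+o(1))K^{1-\alpha},\qquad R^*(F)=\Big(\frac12+o(1)\Big)K .$$
For all large $K$, an XOR scheme with these parameters has load at most $K^{1-\rho^2}$.

(b) Let $C$ be a positive integer with $\alpha<1/(2C+1)$. Every one-shot scheme with $K$ users, $F\le K^C$ and $M/N\le K^{\alpha-1}$ has load at least $(1-o(1))K/(2C)$.

*Proof.* The two asymptotic formulas follow from Theorem 1 and from (2) with $g=2$.

For the scheme, choose $\rho'$ with $\rho\sqrt{\ln2}<\rho'<\rho$, and put $r=\lfloor\rho'm\rfloor$ in Theorem 3(b). For large $K$ we have $\binom m{\le r}\le K^{h_2(\rho')}\le Z/4$. The load is at most
$$8Ke^{-\rho'^2m}=O\big(K^{1-\rho'^2/\ln2}\big)=o\big(K^{1-\rho^2}\big).$$

For (b), apply (1) with $g=2C$ and $D=K^{\alpha'}$, where $\alpha<\alpha'<1/(2C+1)$. Then $\mu+t/D=o(1)$ and $F^{1/g}D^{(g+1)/2}\le K^{1/2+\alpha'(2C+1)/2}=o(K)$. ∎

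**Remark 3.** The placement $\mathbf A_{m,r}$ with $r=\lfloor m^{2/3}\rfloor$ has $F=K$ and $t=K^{o(1)}$, and its XOR delivery has load $o(K)$. Corollary 1(b) then applies for every $C$. So one-shot schemes with the same memory need superpolynomial subpacketization to reach the same load. These separations are asymptotic, and the exponent $\rho^2$ is small (about $0.003$ for $\alpha=0.3$).

## IV. The Proof of Theorem 1

Put $p=1-\mu$ and $\lambda=\ln(1/p)$, so that $\mu\le\lambda\le\mu/(1-\mu_0)$. Implied constants may depend on $\mu_0$. We must show that
$$\min_{\mathbf A}L(\mathbf A)=(1+o(1))(K+F)\,\frac p\mu .$$
The two terms correspond to the two arms of a staircase: a few long columns and a few long rows.

### A. A Large Staircase in Every Placement

The two arms must meet in a star-free corner. We obtain one by conditionally independent sampling, as in entropy proofs of Sidorenko-type inequalities [15]. The following fact, proved in the Appendix, controls repeated samples.

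**Proposition 1.** Let $y_1,\dots,y_h$ take values in a set of size $n$ and be independent and identically distributed (i.i.d.) given $V$. If $H(y_1|V)\ge\ln n-\gamma$, then for every $i\in[h]$ and $\beta>1$,
$$\Pr\big(y_i\in\{y_1,\dots,y_{i-1}\}\big)\le\frac{h\beta}n+\frac{\gamma+1}{\ln\beta}.$$

Fix a constant $c\ge1$, and put $h=\lceil c/\lambda\rceil$ and $\gamma=c+\ln\frac1{1-\mu_0}$. Then $p^h\le e^{-c}$, $h\lambda\le\gamma$ and $h\le\gamma/\mu$. Given any $\mathbf A$, sample as follows.

1. Let $x_1$ be the row of a uniformly random non-star cell.
2. Given $x_1$, let $k_1,\dots,k_h$ be independent and uniform among the users that do not cache $x_1$. Write $\mathbf k=(k_1,\dots,k_h)$.
3. Given $\mathbf k$, let $x_2,\dots,x_h$ be further independent samples from the conditional law of $x_1$.

Each $(x_i,k_j)$ is uniform over the $pKF$ non-star cells. Put $J=I(x_1;k_1)$. Then
$$J+\big(\ln F-H(x_1)\big)+\big(\ln K-H(k_1)\big)=\lambda,\tag{3}$$
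and all three terms are nonnegative.

The $k_j$ are i.i.d. given $x_1$, so $I(x_1;k_1,\dots,k_j)\le jJ$. By (3), for $j\in[h]$,
$$H(x_1|k_1,\dots,k_j)\ge H(x_1)-jJ\ge\ln F-j\lambda.\tag{4}$$
The $x_i$ are i.i.d. given $\mathbf k$, so $I(\mathbf k;x_l|x_1,\dots,x_{l-1})\le I(\mathbf k;x_l)\le hJ$. Therefore
$$H(\mathbf k|x_1,\dots,x_i)\ge hH(k_1|x_1)-(i-1)hJ .$$
The joint law is symmetric in $k_1,\dots,k_h$, so the left side is at most $hH(k_1|x_1,\dots,x_i)$. By (3), for $i\in[h]$,
$$H(k_1|x_1,\dots,x_i)\ge H(k_1)-iJ\ge\ln K-i\lambda.\tag{5}$$

Let $\mathcal X_j=\mathcal A_{k_1}\cap\dots\cap\mathcal A_{k_j}$, and let $\mathcal U_i$ be the set of users that cache none of $x_1,\dots,x_i$. Since $x_1\in\mathcal X_j$, the left side of (4) is at most $\mathbb E\ln|\mathcal X_j|\le\ln\mathbb E|\mathcal X_j|$. The same reasoning applies to (5). Hence
$$\mathbb E|\mathcal X_j|\ge Fp^j,\qquad\mathbb E|\mathcal U_i|\ge Kp^i.\tag{6}$$

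Consider the union of all the star-free rectangles $\mathcal X_j\times\{k_j\}$ and $\{x_1,\dots,x_i\}\times\mathcal U_i$. Their row sets form the chain
$$\mathcal X_1\supseteq\dots\supseteq\mathcal X_h\supseteq\{x_1,\dots,x_h\}\supseteq\dots\supseteq\{x_1\},$$
so the union is a staircase. Call $k_j$ or $x_i$ *new* if it differs from all earlier terms of its sequence. Count the cells of $\mathcal X_j\times\{k_j\}$ for new $k_j$ and those of $\{x_i\}\times\mathcal U_i$ for new $x_i$. At most $h^2$ cells are counted twice, so
$$L(\mathbf A)\ge\sum_{k_j\text{ new}}|\mathcal X_j|+\sum_{x_i\text{ new}}|\mathcal U_i|-h^2.\tag{7}$$

Apply Proposition 1 with $\beta=\sqrt w$ to the users, with $V=x_1$, and to the rows, with $V=\mathbf k$. Its hypothesis holds by (5) with $i=1$ and by (4) with $j=h$. Since $h/\min\{K,F\}\le\gamma/w$, each sample fails to be new with probability at most
$$\delta=\frac\gamma{\sqrt w}+\frac{2(\gamma+1)}{\ln w}.$$
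Also $h^2\le\gamma^2K/(\mu w)$. Taking expectations in (7) and using (6) gives
$$L(\mathbf A)\ge(K+F)\Big(\sum_{j=1}^hp^j-h\delta\Big)-h^2\ge\frac{K+F}\mu\Big(p(1-e^{-c})-\gamma\delta-\frac{\gamma^2}w\Big).$$
As $p\ge1-\mu_0$, letting $w\to\infty$ and then $c\to\infty$ proves the lower bound.

### B. A Placement with No Larger Staircase

Choose the $Z$ stars of each column uniformly at random, independently for different columns. Any $i$ given cells of one column are star-free with probability at most $p^i$. So every set $\mathcal E$ of cells satisfies
$$\Pr(\mathcal E\text{ is star-free})\le p^{|\mathcal E|}.\tag{8}$$
We use no other property of the distribution. Since (8) is preserved by transposition, we may assume that $K\le F$, so that $w=\mu K$.

Let $a_h$ be the largest number of rows in a star-free rectangle with $h$ columns. Let $b_h$ be the largest number of columns in a star-free rectangle with $h$ rows.

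For a fixed set of $h$ columns, let $Y$ count the rows with no star in these columns. For $\varepsilon>0$, expanding $(1+\varepsilon)^Y$ over subsets of rows and using (8) gives $\mathbb E(1+\varepsilon)^Y\le(1+\varepsilon p^h)^F$. Sum this over the $\binom Kh\le(eK/h)^h$ column sets and apply Jensen's inequality. Treating $b_h$ in the same way, we obtain
$$\mathbb Ea_h\le\frac{\varepsilon Fp^h+h\ln(eK/h)}{\ln(1+\varepsilon)},\qquad\mathbb Eb_h\le\frac{\varepsilon Kp^h+h\ln(eF/h)}{\ln(1+\varepsilon)}.\tag{9}$$

Put $h_0=\lceil w^{1/4}/\lambda\rceil=\Theta(Kw^{-3/4})$, so that $h_0^2=O(Kw^{-1/2}/\mu)$. For $h\le h_0$, take $\varepsilon=w^{-1/4}$ in (9). We have $\varepsilon/\ln(1+\varepsilon)\le1+\varepsilon$, and $h\ln(eK/h)$ is increasing for $h\le K$. Therefore
$$\sum_{h\le h_0}\mathbb Ea_h\le(1+\varepsilon)\frac{Fp}\mu+O\Big(\frac{K\ln w}{\mu w^{1/4}}\Big)=(1+o(1))\frac{Fp}\mu.\tag{10}$$

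*Case 1: $F\le wK$.* Here $\ln(eF/h_0)=O(\ln w)$, so the same computation gives
$$\sum_{h\le h_0}\mathbb Eb_h\le(1+o(1))\frac{Kp}\mu .$$
By (8), a star-free $h_0\times h_0$ rectangle exists with probability at most
$$\big(e^2KFp^{h_0}/h_0^2\big)^{h_0}\le\big(O(w^3)\,e^{-w^{1/4}}\big)^{h_0}=o(1).$$
If there is none, every staircase, arranged as a Ferrers diagram, is covered by its first $h_0$ columns and its first $h_0$ rows. Then $L(\mathbf A)\le\sum_{h\le h_0}(a_h+b_h)$. Conditioned on this event, the mean of $L(\mathbf A)$ is therefore at most $(1+o(1))(K+F)p/\mu$.

*Case 2: $F>wK$.* We use $L(\mathbf A)\le\sum_{h\le K}a_h$. For $h>h_0$, take $1+\varepsilon=p^{-h/2}$ in (9). For large $w$ we have $h\lambda/2\ge1$, and so
$$\mathbb Ea_h\le Fp^{h/2}+\frac2\lambda\ln\frac{eK}h .$$
Since $\sum_{h\le K}\ln(eK/h)\le2K$, it follows that
$$\sum_{h>h_0}\mathbb Ea_h\le\frac{2F}\lambda e^{-w^{1/4}/2}+\frac{4K}\lambda=o(F/\mu).$$
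Together with (10), this gives $\mathbb EL(\mathbf A)\le(1+o(1))Fp/\mu$.

In both cases some placement has $L(\mathbf A)\le(1+o(1))(K+F)p/\mu$. ∎

## V. The Proof of Theorem 2

### A. The Converse

Take any $(K,F,Z,S)$ PDA. Call a row *light* if it has at most $D$ stars. At most $Ft/D$ rows are not light, so the light rows contain at least $KF(1-\mu-t/D)$ non-star cells.

For each integer, divide its cells in light rows into disjoint *blocks* of $g+1$ cells, leaving at most $g$ cells over. If $B$ is the total number of blocks, then
$$KF(1-\mu-t/D)\le gS+(g+1)B.\tag{11}$$
It remains to bound $B$, and we may assume that $B>0$.

Let $T$ be an ordered tuple of distinct users. Let $a(T)$ count the light rows with a star in every column of $T$. Let $b(T)$ count the blocks with a cell in every column of $T$. For any user $k$ outside $T$,
$$b(T,k)\le a(T).\tag{12}$$
Indeed, a block counted on the left has a cell in column $k$. By Definition 1, the row of this cell has stars in all columns of $T$. Different blocks give different cells of column $k$, and hence different rows.

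Choose a block uniformly at random and order its $g+1$ columns uniformly at random. Let $T_i$ consist of the first $i$ columns, and put $c_i=(g+1)!/(g+1-i)!$. For each $i$-tuple $T$ we have $\Pr(T_i=T)=b(T)/(Bc_i)$. Each light row is counted by $a(T)$ for at most $D^i$ such tuples, so
$$\mathbb E\frac{a(T_i)}{b(T_i)}\le\frac{FD^i}{Bc_i}.$$
Now $b(T_0)=B$ and $b(T_{g+1})\ge1$. By (12) and Jensen's inequality,
$$\ln B\ge\sum_{i=0}^g\mathbb E\ln\frac{b(T_i)}{b(T_{i+1})}\ge\sum_{i=0}^g\mathbb E\ln\frac{b(T_i)}{a(T_i)}\ge\sum_{i=0}^g\ln\frac{Bc_i}{FD^i}.$$
Since $c_0=1$ and $c_i\ge g+1$ for $i\ge1$, this gives
$$\big((g+1)B\big)^g\le F^{g+1}D^{g(g+1)/2}.$$
Substituting into (11) proves (1).

Under the hypotheses of (2), the quantity $\eta=F^{1/g}t^{(g+1)/2}/K$ tends to $0$, and $\mu\le\eta$. Taking $D=t\eta^{-1/(g+1)}$ in (1) gives
$$R^*(F)\ge\frac Kg\big(1-\eta-\eta^{1/(g+1)}-\eta^{1/2}\big)=(1-o(1))\frac Kg .$$

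### B. The Matching Scheme

We use the usual grouping of the MN scheme. Let $q=\lceil2(g-1)/\mu\rceil$ and $n=\binom q{g-1}$. The hypotheses give $q=o(K)$ and $n=o(F)$. The MN PDA with $q$ users and parameter $g-1$ has $n$ rows, $n(g-1)/q$ stars per column and $\binom qg\le nq/g$ integers [1], [4].

Arrange copies of it in a $\lceil F/n\rceil\times\lceil K/q\rceil$ grid, using disjoint sets of integers, and delete the surplus rows and columns. Once $n\le F$, each column has at most $(F+n)\mu/2\le Z$ stars. Replace integers by stars until each column has exactly $Z$, and renumber the remaining integers. The result is a PDA with
$$S\le\frac{(F+n)(K+q)}g=(1+o(1))\frac{KF}g .$$
This proves (2). ∎

## VI. The Proof of Theorem 3

### A. The Ordering Bound for the Hamming-Ball Placement

Call a cell $(\mathbf x,\mathbf k)$ *steep* if $\mathrm{wt}(\mathbf x)-\mathrm{wt}(\mathbf k)>r$. Steep cells hold no stars. Their column sections are nested, since each is defined by a threshold on $\mathrm{wt}(\mathbf x)$. So they form a staircase.

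A cell is steep exactly when $\mathbf k$ and the complement of $\mathbf x$ have total weight at most $m-r-1$. There are therefore $\Lambda$ steep cells, and $L(\mathbf A_{m,r})\ge\Lambda$.

### B. The Delivery

Partition the cells $(\mathbf x,\mathbf k)$ into classes. A class is specified by the set $\Delta\subseteq[m]$ of coordinates in which $\mathbf x$ and $\mathbf k$ differ, together with their common values outside $\Delta$. Put $n=|\Delta|$. A class with $n\le r$ consists of stars, so only classes with $n>r$ need to be served.

Fix such a class. Its cells are $(\mathbf x(\mathbf u),\mathbf k(\mathbf u))$ for $\mathbf u\in\mathbb F_2^\Delta$, where on $\Delta$ the vector $\mathbf k(\mathbf u)$ equals $\mathbf u$ and $\mathbf x(\mathbf u)$ equals its complement. Let $V_{\mathbf u}$ be packet $\mathbf x(\mathbf u)$ of the file requested by user $\mathbf k(\mathbf u)$.

Put $\ell=n-r-1$ and $s=\lfloor\ell/2\rfloor$. The distance between $\mathbf k(\mathbf u)$ and $\mathbf x(\mathbf v)$ is $n-\mathrm{wt}(\mathbf u+\mathbf v)$. Hence
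$$\text{user }\mathbf k(\mathbf u)\text{ caches }V_{\mathbf v}\iff\mathrm{wt}(\mathbf u+\mathbf v)>\ell.\tag{13}$$
For $\mathcal P\subseteq\Delta$, write $u_{\mathcal P}=\prod_{i\in\mathcal P}u_i$.

**Construction 1.** In each class with $n>r$, define for $\mathcal P,\mathcal Q\subseteq\Delta$
$$X_{\mathcal Q}=\bigoplus_{\mathbf v\in\mathbb F_2^\Delta}v_{\mathcal Q}V_{\mathbf v},\qquad Y_{\mathcal P}=\bigoplus_{\substack{\mathcal Q\subseteq\Delta\setminus\mathcal P\\ s<|\mathcal Q|\le\ell-|\mathcal P|}}X_{\mathcal Q}.$$
The server sends $X_{\mathcal Q}$ for all $|\mathcal Q|\le s$, and $Y_{\mathcal P}$ for all $|\mathcal P|\le\ell-s-1$.

To verify decoding, consider the following polynomial over $\mathbb F_2$:
$$f(\mathbf u,\mathbf v)=\sum_{\substack{\mathcal E\subseteq\Delta\\|\mathcal E|\le\ell}}\ \prod_{i\in\mathcal E}(u_i+v_i)=\sum_{\substack{\mathcal P\cap\mathcal Q=\emptyset\\|\mathcal P|+|\mathcal Q|\le\ell}}u_{\mathcal P}v_{\mathcal Q}.$$
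If $\mathrm{wt}(\mathbf u+\mathbf v)=j$, then $f(\mathbf u,\mathbf v)\equiv\binom j{\le\ell}\pmod2$. This equals $1$ for $j=0$, and it equals $2^j\equiv0$ for $1\le j\le\ell$. By (13), the sum $\bigoplus_{\mathbf v}f(\mathbf u,\mathbf v)V_{\mathbf v}$ is therefore $V_{\mathbf u}$ plus packets that user $\mathbf k(\mathbf u)$ caches.

Splitting the monomials of $f$ according to whether $|\mathcal Q|\le s$ gives
$$\bigoplus_{\mathbf v}f(\mathbf u,\mathbf v)V_{\mathbf v}=\bigoplus_{\substack{\mathcal P\cap\mathcal Q=\emptyset,\ |\mathcal Q|\le s\\|\mathcal P|+|\mathcal Q|\le\ell}}u_{\mathcal P}X_{\mathcal Q}\ \oplus\bigoplus_{|\mathcal P|\le\ell-s-1}u_{\mathcal P}Y_{\mathcal P}.$$
Every signal on the right has been sent, so the user recovers $V_{\mathbf u}$.

Since $\ell-s-1\le s$, the class uses at most $2\binom n{\le s}$ transmissions. Its cell indexed by $\mathbf u$ is steep exactly when $n-2\,\mathrm{wt}(\mathbf u)>r$, that is, when $\mathrm{wt}(\mathbf u)\le s$. The class thus contains $\binom n{\le s}$ steep cells. Summing over all classes gives at most $2\Lambda$ transmissions. Together with Lemma 2, this proves (a).

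**Example 1.** Let $n=4$ and $r=1$, so that $\ell=2$ and $s=1$. The $16$ packets of the class are delivered by the six signals $X_\emptyset,X_{\{1\}},\dots,X_{\{4\}},Y_\emptyset$. For instance, the XOR of all six is
$$V_{0000}\oplus\bigoplus_{\mathrm{wt}(\mathbf v)\ge3}V_{\mathbf v},$$
from which user $\mathbf k(0000)$ obtains its packet. No three binary vectors of length $4$ have pairwise distances at least $3$. So a one-shot delivery of this class needs eight signals.

### C. Arbitrary Parameters

Under the hypotheses of (b), we have $\binom m{\le r}\le w/4<\mu2^{m-1}$, and in particular $r<m$. Divide the users into $\lceil K/2^m\rceil\le2K/2^m$ batches of size at most $2^m$. Divide the packet indices in the same way into at most $2F/2^m$ batches. Within each batch, assign distinct labels from $\mathbb F_2^m$.

Each user caches the packets whose labels are within distance $r$ of its own. This is at most $(2F/2^m)\binom m{\le r}\le Z$ packets per file, and any remaining memory is filled arbitrarily.

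Run Construction 1 for every pair consisting of a user batch and a packet batch, setting $V_{\mathbf u}=0$ when the user or packet is absent. Hoeffding's inequality gives $\Lambda\le4^me^{-(r+1)^2/m}$. The load is therefore at most
$$\frac1F\cdot\frac{2K}{2^m}\cdot\frac{2F}{2^m}\cdot2\Lambda\le8Ke^{-(r+1)^2/m}.$$
This proves (b). ∎

## VII. Conclusion

We studied the ordering bound of [5] under identically uncoded placement. When $w\to\infty$ and $M/N$ is bounded away from $1$, its min–max form is asymptotically $1+K/F$ times the MN load. For $F=K$ and $Z=\lfloor K^\alpha\rfloor$ with $0<\alpha<1/3$, the optimal one-shot load exceeds it by the factor $(1/4+o(1))K^\alpha$. A polynomial part of this gap is caused by the one-shot restriction, since decoding from several XORs lowers the load by a polynomial factor.

We have not determined $R_{\rm any}(F)$ for these parameters. It lies between $(2-o(1))K^{1-\alpha}$ and $K^{1-\rho^2}$. By Theorem 3(a), a polynomial improvement on the Hamming-ball scheme would require a different placement.

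## Appendix: Proof of Proposition 1

Let $\xi=n\,P(y_i|V)$, where $P(\cdot|V)$ is the conditional law of the samples. Then $\mathbb E\ln\xi=\ln n-H(y_i|V)\le\gamma$ and $\mathbb E[1/\xi]\le1$. The negative part of $\ln\xi$ is at most $1/\xi$, so its positive part has mean at most $\gamma+1$. Markov's inequality gives $\Pr(\xi>\beta)\le(\gamma+1)/\ln\beta$.

Given $V$ and $y_i$, each earlier sample equals $y_i$ with probability $\xi/n$. When $\xi\le\beta$, a repetition therefore has conditional probability at most $h\beta/n$. Adding the two bounds completes the proof. ∎
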